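\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noadjust]{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\dm}{\,\mathrm{d}}

\title{\LARGE Staggered Quantizers in the Worst Case: A Connection between
Perfect Perceptual Quality and Sphere Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Common randomness is known to reduce the factor-of-two increase in squared error that perfect perceptual quality otherwise causes. We ask how much of this reduction can be guaranteed for all sources. For every real source, we show that the $N$ staggered quantizers of Zhou and Tian with stepsize $\Delta$ have distortion at most $(\frac{4}{27}+\frac{4}{9N^2})\Delta^2$. The constant $4/27$ cannot be improved by any fixed-rate code: for sources on an interval at high rate, the minimax distortion is $16/9$ times that of ordinary quantization. For sources on a high-dimensional cube at high rate, the corresponding factor is $(4+o(1))\delta_d^{2/d}\le 1.744$, where $\delta_d$ is the maximal sphere packing density in dimension $d$. In this regime, encoders chosen independently of the source lose a factor $2-o(1)$, even with unlimited common randomness.
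\end{abstract}

\section{Introduction}

A quantizer is often fixed before the source distribution is known, and it is then judged by what it guarantees for all sources. Without a perception constraint such a guarantee is classical. The dithered uniform quantizer with stepsize $\Delta$ has mean squared error $\Delta^2/12$ on every input \cite{ziv,zamirfeder}, and at high rate the uniform source shows that no smaller constant is possible.

The rate-distortion-perception (RDP) framework \cite{blau} also constrains the distribution of the reconstruction. We consider perfect perceptual quality, where this distribution must equal that of the source; the same requirement appears in distribution-preserving quantization \cite{lkk10,lkk11,saldi}. Without common randomness it exactly doubles the optimal squared error \cite{yan,theisagustsson}. With common randomness the loss can be much smaller \cite{theisagustsson,wagner}.

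Two simple scalar procedures exploit this. Li, Klejsa and Kleijn \cite{lkk10} follow a dithered quantizer by a monotone map that restores the source distribution. Zhou and Tian \cite{zhoutian} replace the dither by a random choice among $N$ staggered quantizers. They compute the distortion for the uniform source on the circle, where the loss disappears at high rate as $N$ grows. They also give a construction for general scalar sources, which they evaluate numerically. The circle construction was extended in \cite{hussein} and proved optimal at fixed rate in \cite{zou}, and lattice versions were studied in \cite{lei,tian}.

These optimality results concern particular sources. For an arbitrary source, restoring the distribution can add distortion, as noted in \cite{zhoutian}. How large can the added distortion be, and could a different code avoid it? The best general guarantee known to us is still the factor of two. It is obtained by posterior sampling, and gives $\Delta^2/6$ for the dithered encoder.

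In this work we find the sharp guarantee. We prove that the monotone shaping step of a staggered or dithered quantizer multiplies the squared error by at most $16/9$, for every real source. For the dithered quantizer this gives $4\Delta^2/27$. A matching lower bound holds for all fixed-rate codes, even those designed for the source and given unlimited common randomness. The two bounds agree asymptotically on an interval, and exactly on the circle under squared arc length when the number of levels is even. Thus, at high rate, common randomness recovers only $0.51$~dB of the $3$~dB loss in the scalar minimax distortion.

We then turn to vector sources on a cube. At high rate and in high dimension, we show that the minimax distortion is determined by the sphere packing density. It is approached by a code based on matchings, and every source-independent encoder falls short of it by at least $0.59$~dB. The dithered architecture is therefore minimax at high rate in dimension one, and strictly improvable in high dimension.

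\section{Backgrounds}

\subsection{Codes and worst-case distortion}\label{sec:codes}

An $L$-level code for a source $X\sim P_X$ has a shared seed $K$ independent of $X$, an encoder $f(X,K)\in\{1,\ldots,L\}$, and a decoder that generates $\hat X$ from the index, the seed and private randomness. The seed is unrestricted, so any private randomness of the encoder can be included in it. The distortion is $\Eb\|X-\hat X\|^2$, and the code has perfect perceptual quality if $\hat X\sim P_X$.

For sources on $[0,1]^d$ we compare three quantities:
\begin{itemize}
\item $W^0_d(L)$ is the supremum over $P_X$ of the least distortion of an ordinary $L$-level quantizer, with no perception constraint.
\item $W_d(L)$ is the supremum over $P_X$ of the least distortion of an $L$-level code with perfect perceptual quality.
\item $W^{\rm u}_d(L)=\inf_{(f,K)}\sup_{P_X}\inf_{\text{decoder}}\Eb\|X-\hat X\|^2$, again at perfect perceptual quality. Here the encoder is \emph{universal}: neither $f$ nor the law of $K$ depends on $P_X$, although the decoder may.
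\end{itemize}
Clearly $W_d\le W_d^{\rm u}$. Drawing $\hat X$ from the conditional law of $X$ given the index and the seed always gives perfect perceptual quality, at twice the minimum mean squared error. Without a seed, doing so with an optimal quantizer is best possible \cite{yan,theisagustsson}, so the worst-case distortion is then $2W_d^0(L)$.

Let $V_d$ be the volume of the unit ball, and let $e_m$ be the optimal $m$-level distortion of the uniform source on $[0,1]^d$. Zador's theorem \cite{zador,grafluschgy} states that $m^{2/d}e_m\to Q_d$, where $Q_1=1/12$ and
\begin{align}
\frac{d}{d+2}\le Q_dV_d^{2/d}\le\Gamma(1+2/d).\label{eq:zador}
\end{align}
A standard dithering argument gives
\begin{align}
\lim_{L\to\infty}L^{2/d}W_d^0(L)=Q_d,\qquad
\limsup_{L\to\infty}L^{2/d}W_d^{\rm u}(L)\le 2Q_d.\label{eq:baseline}
\end{align}
Indeed, tile $\Rb^d$ by cubes of side $s$, put a scaled optimal $m$-level quantizer in each, and shift the tiling uniformly at random. At most $m(1/s+2)^d$ cells meet $[0,1]^d$, and every input has mean squared error $s^2e_m$. Take $1/s=(L/m)^{1/d}-2$, and let $L\to\infty$ and then $m\to\infty$. Fixing the best shift bounds $W_d^0$, and posterior sampling bounds $W_d^{\rm u}$. The uniform source gives the lower bound on $W_d^0$.

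\subsection{Staggered and dithered quantizers}\label{sec:staggered}

In the construction of \cite[Sec.~IV]{zhoutian}, the seed $K$ is uniform on $\{0,\ldots,N-1\}$, and the encoder sends the integer $f(X,K)$ nearest to $X/\Delta-K/N$, with ties rounded up. The label $J=Nf(X,K)+K$ identifies the cell of length $\Delta$ centered at $\Delta J/N$. The decoder assigns to the labels, in increasing order, consecutive portions of the source distribution with masses $\Pb(J=j)$. It then samples from the portion of the received label.

We write this decoder in a form that also covers sources with atoms. Let $U$ be private and uniform on $[-1/2,1/2]$, and set
\begin{align}
Y=\frac{\Delta}{N}(J+U),\qquad \hat X=F_X^{-1}(F_Y(Y)),\label{eq:decoder}
\end{align}
where $F$ denotes a distribution function and $F^{-1}$ its quantile function. Since $F_Y(Y)$ is uniform, $\hat X\sim P_X$.

The thresholds of all $N$ quantizers cut the line into intervals of length $\Delta/N$. Let $c(x)$ be the midpoint of the one containing $x$. The centers of the $N$ cells containing $x$ are $\Delta/N$ apart and symmetric about $c(x)$. Hence
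\begin{align}
\text{given } X=x,\quad Y \text{ is uniform on } [c(x)-\Delta/2,\;c(x)+\Delta/2].\label{eq:channel}
\end{align}
By $N=\infty$ we mean the procedure of \cite{lkk10}, in which $Y$ is the output of the subtractively dithered quantizer and $\hat X=F_X^{-1}(F_Y(Y))$. Then \eqref{eq:channel} holds with $c(x)=x$, and we read $1/N$ as $0$.

\subsection{Packings as sources}\label{sec:packing}

Let $X$ be uniform on $n$ points with mutual distances at least $r$. For each seed value, an $L$-level code has
\[
\Pb(\hat X=X)=\frac1n\sum_{i=1}^L\Pb(\hat X\text{ is a source point with index }i\mid \text{index }i)\le \frac Ln .
\]
At perfect perceptual quality $\hat X$ is one of the $n$ points, so every error has size at least $r$. Therefore
\begin{align}
\Eb\|X-\hat X\|^2\ge(1-L/n)\,r^2.\label{eq:counting}
\end{align}

Let $\delta_d$ be the maximal density of a packing of $\Rb^d$ by equal balls, and put $\rho_d=2(\delta_d/V_d)^{1/d}$. Points with mutual distances at least $r$ have maximal number density $(\rho_d/r)^d$. If $r_n$ denotes the largest minimum distance of $n\ge2$ points in $[0,1]^d$, then
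\begin{align}
\frac{r_n}{1+r_n}\le\rho_d\,n^{-1/d}\le r_n.\label{eq:rn}
\end{align}
For the left inequality, repeat the $n$ points with period $1+r_n$ in each coordinate. For the right one, take a configuration with minimum distance $\rho_dn^{-1/d}$ and number density above $n-1$, and average over translates of the cube.

We will use the Kabatiansky--Levenshtein bound \cite{kl}, which states that $\delta_d\le2^{-(0.599-o(1))d}$ as $d\to\infty$.

\section{Quantization of general scalar sources}

\subsection{The cost of distribution shaping}

\begin{theorem}\label{thm:shaping}
For every real source, every $\Delta>0$ and every $N\in\{1,2,\ldots,\infty\}$, the procedure of Section~\ref{sec:staggered} satisfies
\[
\Eb(X-\hat X)^2\le\frac{16}{9}\,\Eb(X-Y)^2\le\Big(\frac{4}{27}+\frac{4}{9N^2}\Big)\Delta^2 .
\]
\end{theorem}

No density or moment assumption is needed. The bound does not hold for the conditional distortion at each input. As in Kantorovich duality, we will add a term whose mean is zero because $X$ and $\hat X$ have the same law. The main step is to choose this term so that the bound does hold at each input.

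\begin{proof}[Proof of Theorem \ref{thm:shaping}]
Scale so that $\Delta=1$. With $\xi=X-c(X)$, \eqref{eq:channel} gives $\Eb(X-Y)^2=1/12+\Eb\xi^2$. Since $|\xi|\le1/(2N)$, the second inequality follows. For $N=1$ the decoder is posterior sampling, so its distortion is at most $2\Eb\xi^2\le\frac{16}{9}(\frac1{12}+\Eb\xi^2)$. Assume from now on that $N\ge2$.

\emph{Step 1: The shaping map is local.}
Let $B(y)=[l(y),l(y)+1]$ be the unit interval centered at the point of $\Zb/N$ nearest to $y$, or at $y$ itself if $N=\infty$. The function $l$ is nondecreasing and $X\in B(Y)$ almost surely, so
\[
\Pb(X<l(y))\le F_Y(y)\le\Pb(X\le l(y)+1).
\]
Thus the quantile of $X$ at level $F_Y(y)$ lies in $B(y)$ whenever it is unique. Uniqueness fails for only countably many levels, so $\hat X\in B(Y)$ almost surely. Let $T(y)$ be $F_X^{-1}(F_Y(y))$ clipped to $B(y)$. Then $T$ is nondecreasing on $\Rb$, $\hat X=T(Y)$ almost surely, and $|T(y)-y|\le1$. For every $x$, the position of $B(y)$ gives
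\begin{align}
\begin{cases}
T(y)\le x,& y<c(x)-1/2,\\
|T(y)-x|\le1,& |y-c(x)|<1/2,\\
T(y)\ge x,& y>c(x)+1/2.
\end{cases}\label{eq:local}
\end{align}
The inverse $y(t)=\sup\{y:T(y)\le t\}$ is nondecreasing and satisfies $|y(t)-t|\le1$.

\emph{Step 2: A term of mean zero.}
Define
\[
\omega_x(t)=\Pb(T(Y)>t\mid X=x)-\mathbf 1\{x>t\}.
\]
This function vanishes for $|t-x|>1$, and the conditional distortion at $x$ equals $\int2(t-x)\omega_x(t)\dm t$. Perfect perceptual quality says that $\Eb\,\omega_X(t)=0$ for every $t$. By Fubini's theorem, every bounded measurable $\lambda$ therefore gives
\begin{align}
\Eb(X-\hat X)^2=\Eb\,C(X),\qquad C(x)=\int2\big(t-x-\lambda(t)\big)\,\omega_x(t)\dm t.\label{eq:dual}
\end{align}
We choose
\[
\lambda(t)=2(t-y(t))+\frac12\int_{t-1}^{t+1}\operatorname{sgn}(t'-t)\,\kappa(t,t')\dm t',
\qquad \kappa(t,t')=\big(1-2|y(t')-y(t)|\big)_+ .
\]

Fix $x$, translate both axes so that $x=0$, and write $\omega=\omega_x$ and $C=C(x)$. Given this input, $Y$ is uniform on an interval $[-q,p]$ with $p+q=1$. We have $p,q\ge1/4$ because $N\ge2$. The conditional second moment of $Y$ is $(p^3+q^3)/3$, so it suffices to prove
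\begin{align}
C\le\tfrac{16}{27}(p^3+q^3).\label{eq:goal}
\end{align}

For $t>0$, \eqref{eq:local} shows that
\[
w(t):=\omega(t)=(p-y(t))_+,\qquad v(t):=-\omega(-t)=(q+y(-t))_+ .
\]
Both functions are nonincreasing and vanish for $t>1$. Their values are probabilities of disjoint events, so $w(t)+v(t')\le1$ for all $t,t'>0$. Substituting $\lambda$ in \eqref{eq:dual} and using the symmetry of $\kappa$, we obtain
\begin{align}
C=\int(4y(t)-2t)\,\omega(t)\dm t+\iint_{0<t'-t<1}\big(\omega(t')-\omega(t)\big)\kappa(t,t')\dm t\dm t'.\label{eq:C}
\end{align}

\emph{Step 3: Pairs inside the support of $\omega$.}
Put $\psi(r)=r(1-2r)_+$ and $\chi(s)=s(2s-1)_+$. For $a,b\in[0,1]$ define
\begin{align}
\Phi(a,b)={}&\int_0^aw(t)\big(4p-4w(t)-2t\big)\dm t-\iint_{0<t<t'<a}\psi\big(w(t)-w(t')\big)\dm t\dm t'\notag\\
&+\int_0^bv(t)\big(4q-4v(t)-2t\big)\dm t-\iint_{0<t<t'<b}\psi\big(v(t)-v(t')\big)\dm t\dm t'\notag\\
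&+\int_0^a\!\!\int_0^b\chi\big(w(t)+v(t')\big)\dm t'\dm t.\label{eq:Phi}
\end{align}
In the Appendix we complete squares to show that
\begin{align}
\Phi(a,b)\le\tfrac{16}{27}(p^3+q^3)\qquad\text{for all }a,b\in[0,1].\label{eq:profile}
\end{align}

Let $a_0$ and $b_0$ be the lengths of the intervals $\{w>0\}$ and $\{v>0\}$, and let $I=(-b_0,a_0)$. On the two sides of $I$ we have $y(t)=p-w(t)$ and $y(-t)=v(t)-q$. The single integral in \eqref{eq:C} therefore equals the sum of the two single integrals in $\Phi(a_0,b_0)$.

Now consider pairs of points of $I$ in the double integral. Two points on the same side of $0$ are less than $1$ apart, and contribute exactly the corresponding $-\psi$ term. For two points on opposite sides, the values of $\omega$ differ by $s=w+v$ and those of $y$ differ by $1-s$. Such a pair contributes $\chi(s)\ge0$, or nothing if the points are too far apart. The single integral and the pairs inside $I$ thus contribute at most $\Phi(a_0,b_0)$.

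\emph{Step 4: The remaining pairs.}
Pairs with both points outside $I$ contribute zero. Since $\sup w+\sup v\le1$, and the two sides play symmetric roles, we may assume $\sup w\le1/2$.

A point $t<-b_0$ has $y(t)\le-q$. Its pairs with the left side of $I$ contribute nonpositively. Its pairs with the right side have $y(t')-y(t)\ge1-w(t')\ge1/2$, and hence $\kappa=0$. A point $t'\ge1$ can be paired only with the right side of $I$, and these pairs also contribute nonpositively.

It remains to treat $t'\in(a_0,1)$. Here $y(t')=p+\epsilon$ for some $\epsilon\ge0$, and $t'$ is paired with the whole right side of $I$. Its total contribution is at most
\[
\Psi(\epsilon)=\int_0^{b_0}v\,(2v-1-2\epsilon)_+\dm t-\int_0^{a_0}w\,(1-2w-2\epsilon)_+\dm t .
\]
Let $z_0=1-2\sup w\ge0$, so that $2v-1\le z_0\le1-2w$ everywhere. If $z_0=0$, then $\Psi(\epsilon)\le0$. Otherwise put $\theta=(1-2\epsilon/z_0)_+\in[0,1]$. We have $(z-2\epsilon)_+\le\theta z_+$ for $z\le z_0$, and $(z-2\epsilon)_+\ge\theta z$ for $z\ge z_0$. Hence $\Psi(\epsilon)\le\theta\Psi(0)$. In both cases $\Psi(\epsilon)\le\max\{0,\Psi(0)\}$.

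Finally, $w=0$ on $(a_0,1)$, so \eqref{eq:Phi} gives $\Phi(1,b_0)=\Phi(a_0,b_0)+(1-a_0)\Psi(0)$. We conclude that
\[
C\le\max\{\Phi(a_0,b_0),\,\Phi(1,b_0)\},
\]
and \eqref{eq:goal} follows from \eqref{eq:profile}.
\end{proof}

\subsection{Limits on further improvement}

We next show that no other code improves the constant $4/27$, and that no other decoder removes the term of order $N^{-2}$.

\begin{theorem}\label{thm:minimax}
For every $L\ge2$,
\[
\frac{4}{27L^2}\le W_1(L)\le W_1^{\rm u}(L)\le\frac{4}{27(L-1)^2}.
\]
For sources on the unit circle, with squared arc length as the distortion and $L$ even, the worst-case optimal distortion of $L$-level codes at perfect perceptual quality is exactly $\frac{4}{27}(2\pi/L)^2$. Both upper bounds are achieved by dithered quantization with monotone shaping.
\end{theorem}

By \eqref{eq:baseline}, the high-rate minimax constants on an interval are now all known. The constant is $1/12$ without a perception constraint. At perfect perceptual quality it is $4/27$ with common randomness and $1/6$ without.

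\begin{proof}[Proof of Theorem \ref{thm:minimax}]
A uniform quantizer with stepsize $1/(L-1)$ and any offset uses at most $L$ indices on $[0,1]$. Theorem~\ref{thm:shaping} with $N=\infty$ thus gives the upper bound. For the lower bound, take $n=\lceil3L/2\rceil$ equally spaced points in $[0,1]$, including the endpoints. Their spacing is at least $2/(3L)$ and $1-L/n\ge1/3$, so \eqref{eq:counting} applies.

On the circle, the same counting argument with $3L/2$ equally spaced points gives the lower bound. For the upper bound, rescale the circumference to $L$, represent the source by $X\in[0,L)$, and set $\Delta=1$. Apply the dithered procedure on the line to $X+LB$, where $B$ is independent of $X$ and uniform on $\{0,\ldots,M-1\}$.

Except within a bounded distance of the ends of $[0,ML]$, the two distribution functions in \eqref{eq:decoder}, multiplied by $M$, do not depend on $M$ and increase by one over each period. There the shaping map agrees with a single map $T$, independent of $M$, which satisfies $T(y+L)=T(y)+L$. The value $T(Y)\bmod L$ depends only on the dither and on the index modulo $L$, so it defines an $L$-level code on the circle. This code agrees modulo $L$ with the code on the line, except with probability $O(1/M)$. Letting $M\to\infty$ shows that its output has law $P_X$ and that its distortion is at most $4/27$.
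\end{proof}

\begin{theorem}\label{thm:finiteN}
For $2\le N<\infty$, fix the $N$ staggered encoders with stepsize $\Delta$. The supremum over real sources of the least distortion of a decoder with perfect perceptual quality lies between
\[
\Big(\frac4{27}+\frac{1}{3N^2}\Big)\Delta^2\qquad\text{and}\qquad\Big(\frac4{27}+\frac{4}{9N^2}\Big)\Delta^2 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:finiteN}]
Only the lower bound remains. Set $\Delta=1$, and let $\alpha$ and $\beta$ be the integers nearest to $2(N+1)/3$ and $2(N-1)/3$. Place $n$ equally likely atoms on thresholds, with gaps alternating between $\alpha/N$ and $\beta/N$. Then move each atom by a small $\epsilon$ so that the gaps of the first kind shrink.

The two kinds of gaps now contain $\alpha-1\le N$ and $\beta+1\le N$ thresholds. Since $\alpha+\beta\ge(4N-2)/3\ge N$, no cell contains three atoms. Two neighbors separated by $k$ thresholds share a cell with probability $1-k/N$. Given that cell they are equally likely, and any output in the support of the source incurs at least half their squared distance on average. Letting $\epsilon\to0$ and $n\to\infty$ gives the lower bound
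\[
\frac{\alpha^2(N+1-\alpha)+\beta^2(N-1-\beta)}{2N^3}.
\]

For $z=2m/3+e$ we have $z^2(m-z)=\frac4{27}m^3-(me^2+e^3)$. Apply this with $m=N\pm1$. If $3$ divides $N$, the rounding errors are $\pm1/3$ and the two subtracted terms sum to $2N/9$. Otherwise one rounding error is zero, and the sum is at most $(N+1)/9+1/27\le2N/9$. The lower bound is therefore at least
\[
\frac{1}{2N^3}\Big[\frac4{27}(2N^3+6N)-\frac{2N}9\Big]=\frac4{27}+\frac1{3N^2}.\qedhere
\]
\end{proof}

Theorem~\ref{thm:shaping} also gives a guarantee under entropy coding. Let $R(D)$ be the ordinary rate-distortion function in bits, which is at most the RDP function.

\begin{corollary}\label{cor:rate}
For every real source of finite variance and every $D>0$, dithered quantization with monotone shaping achieves perfect perceptual quality and distortion at most $D$, with index entropy given the dither at most
\[
R(D)+\tfrac12\log_2(25\pi e/54)<R(D)+0.992 .
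\]
\end{corollary}

The argument is that of \cite{ziv,zamirfeder}. With posterior sampling in place of Theorem~\ref{thm:shaping}, it would give a gap of $1.047$ bits.

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Take $\Delta^2=27D/4$. The index entropy given the dither is $I(X;Y)$, where $Y-X$ is uniform and independent of $X$ \cite{zamirfeder}. Let $X'$ be the output of any test channel with $\Eb(X-X')^2\le D$, chosen so that $(X,X')$ is independent of $Y-X$. Then
\[
I(X;Y)\le I(X;X')+h(Y-X')-\log_2\Delta\le I(X;X')+\tfrac12\log_2\!\big(2\pi e(\tfrac4{27}+\tfrac1{12})\big).
\]
Minimizing over the test channel completes the proof.
\end{proof}

\section{Design of codes for general vector sources}

In dimension one the worst source is a packing, and a universal encoder is minimax at high rate. The first fact persists asymptotically in high dimension, but the second does not.

\subsection{A code based on matchings}

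Let $n$ be the even number in $\{L,L+1\}$. The seed contains independent samples $X_1,\ldots,X_{n-1}$ from $P_X$. The encoder sets $X_0=X$ and pairs up all $n$ points greedily: it repeatedly removes a closest remaining pair, breaking ties uniformly at random. It sends the index of the partner of $X_0$, and the decoder outputs that sample.

Sending the nearest sample would in general bias the output distribution. Sending the partner in a matching does not, and its cost can be bounded by packing estimates, as in the worst-case analysis of greedy matchings \cite{snydersteele}.

\begin{theorem}\label{thm:packing}
For every $d\ge3$,
\[
\frac{d}{d+2}\Big(\frac{2}{d+2}\Big)^{2/d}\rho_d^2\le\liminf_{L\to\infty}L^{2/d}W_d(L)\le\limsup_{L\to\infty}L^{2/d}W_d(L)\le\frac{d}{d-2}\,\rho_d^2 .
\]
The lower bound also holds for $d=1,2$.
\end{theorem}

For $d=1$ the lower bound equals $4/27$. The ratio of the two bounds tends to one as $d\to\infty$.

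\begin{proof}[Proof of Theorem \ref{thm:packing}]
For the lower bound, combine \eqref{eq:counting} and \eqref{eq:rn} with $\lceil(d+2)L/2\rceil$ points.

For the upper bound, let $\sigma(i)$ be the partner of $i$ in the code above. The points $X_0,\ldots,X_{n-1}$ are i.i.d.\ and the matching rule treats their labels symmetrically. Hence the pairs $(X_i,X_{\sigma(i)})$ all have the same law. Since $\sigma$ is a permutation, every bounded measurable $g$ satisfies
\[
\Eb\,g(\hat X)=\frac1n\,\Eb\sum_ig(X_{\sigma(i)})=\frac1n\,\Eb\sum_ig(X_i)=\Eb\,g(X).
\]
The code thus has perfect perceptual quality. When $2j$ points remain, the closest pair is at distance at most $r_{2j}$. Consequently, for every source,
\[
\Eb\|X-\hat X\|^2=\frac1n\,\Eb\sum_i\|X_i-X_{\sigma(i)}\|^2\le\frac2n\sum_{j=1}^{n/2}r_{2j}^2 .
\]
By \eqref{eq:rn}, $k^{1/d}r_k\to\rho_d$. For $d\ge3$ the right side is therefore $(1+o(1))\frac{d}{d-2}\rho_d^2\,n^{-2/d}$.
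\end{proof}

\subsection{Universal encoders}

The seed of the matching code depends on the source distribution. The next theorem shows that some such dependence is necessary. It applies, for example, to any dithered or staggered lattice quantizer that uses at most $L$ indices on the cube and whose lattice and offsets are fixed in advance.

\begin{theorem}\label{thm:universal}
For all $d\ge2$ and $L\ge1$,
\[
W_d^{\rm u}(L)\ge2\Big(1-\frac1d\Big)^2\frac{d}{d+2}\,\big(2d^3V_dL\big)^{-2/d}.
\]
\end{theorem}

The hard source is uniform on a random finite set. The set is large enough to put many points in a typical cell, but too small to have a point near the centroid of that cell.

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Fix the encoder. Let $n=d^3L$, draw $U_1,\ldots,U_n$ independently and uniformly from the cube, independently of the seed, and let the source be uniform on these points. A decoder with perfect perceptual quality must output one of them. For a seed value with encoder cells $A$, its distortion is thus at least
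\begin{align}
\frac1n\sum_A\ \min_{1\le j\le n}\ \sum_{i:U_i\in A}\|U_i-U_j\|^2.\label{eq:cells}
\end{align}
By Fubini's theorem, it suffices to bound the mean of \eqref{eq:cells} over the $U_i$ for each fixed partition into at most $L$ cells.

Discard the cells of volume less than $d^2/n$, whose total volume is at most $1/d$. Consider a remaining cell $A$. Let $u$ be its volume and $m$ its centroid, and put $s^2=\Eb[\|U_1-m\|^2\mid U_1\in A]$. Let $k$ be the number of points in $A$, and define
\[
S=\sum_{i:U_i\in A}(U_i-m),\qquad \zeta=\min_{1\le j\le n}\|U_j-m\| .
\]
If $k\ge1$, then $2\langle S,U_j-m\rangle\le\frac kd\|U_j-m\|^2+\frac dk\|S\|^2$. Expanding the square gives, for every $j$,
\[
\sum_{i:U_i\in A}\|U_i-U_j\|^2\ge\sum_{i:U_i\in A}\|U_i-m\|^2+\Big(1-\frac1d\Big)k\zeta^2-\frac dk\|S\|^2 .
\]
Put $\gamma=\Eb[\zeta^2\mid U_1\in A]$. We have $\Eb[\|S\|^2\mid k]=ks^2$, and $\Eb[k\zeta^2]=nu\gamma$ by symmetry. Also $s^2\ge\gamma$, because $\zeta\le\|U_1-m\|$. Since $nu\ge d^2$, the mean of the summand for $A$ in \eqref{eq:cells} is at least
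\[
(nu-d)s^2+\Big(1-\frac1d\Big)nu\gamma\ge2\Big(1-\frac1d\Big)nu\gamma .
\]

A union bound gives
\[
\Pb(\zeta\le r\mid U_1\in A)\le(1/u+n-1)V_dr^d\le2nV_dr^d .
\]
It follows that
\[
\gamma\ge\int_0^\infty2r\,(1-2nV_dr^d)_+\dm r=\frac{d}{d+2}(2nV_d)^{-2/d}.
\]
The retained cells have total volume at least $1-1/d$. Summing over them proves the theorem.
\end{proof}

\begin{corollary}\label{cor:highd}
Let $L\to\infty$ first, taking either upper or lower limits. Then, as $d\to\infty$,
\[
\frac{W_d(L)}{W_d^0(L)}=(4+o(1))\,\delta_d^{2/d},\qquad
\frac{W_d^{\rm u}(L)}{W_d^0(L)}=2-o(1).
\]
The first ratio is at most $1.744$ for all sufficiently large $d$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:highd}]
By \eqref{eq:zador}, $Q_dV_d^{2/d}\to1$. Now use \eqref{eq:baseline}, Theorems~\ref{thm:packing} and~\ref{thm:universal}, and $\rho_d^2=4\delta_d^{2/d}V_d^{-2/d}$. The last claim follows from the Kabatiansky--Levenshtein bound, since $4\cdot2^{-1.198}<1.744$.
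\end{proof}

The first formula can also be read in the other direction. The posterior sampling bound $W_d\le2W_d^0$ becomes $\delta_d\le2^{-d/2+o(d)}$, which is the exponent of Blichfeldt's bound \cite{blichfeldt}. Perfect perceptual quality is free in this minimax limit if and only if $\delta_d=2^{-d+o(d)}$, that is, if and only if the classical lower bound $\delta_d\ge2^{-d}$ has the correct exponent.

\section{Conclusion}

We have studied what staggered and dithered quantizers guarantee at perfect perceptual quality. For scalar sources, monotone shaping costs at most a factor $16/9$ in squared error, and on an interval at high rate no fixed-rate code guarantees less. At high rate in high dimension, the minimax cost is set by the sphere packing density, and attaining it requires an encoder adapted to the source. We have not determined the exact constant in any fixed dimension $d\ge2$. It would be interesting to know whether the lower bound of Theorem~\ref{thm:packing}, which is exact on the line, is also exact in the plane.

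\appendix

\begin{proof}[Proof of Inequality \eqref{eq:profile} in the Proof of Theorem \ref{thm:shaping}]
Let $m=a+b\le2$. The case $m=0$ is trivial, so assume $m>0$. We have $\psi(r)\ge r-2r^2$ for $r\ge0$, and
\[
\iint_{0<t<t'<a}\big(w(t)-w(t')\big)\dm t\dm t'=\int_0^a(a-2t)\,w(t)\dm t .
\]
The first line of \eqref{eq:Phi} is therefore at most
\[
\int_0^aw\,(4p-a-4w)\dm t+2\iint_{0<t<t'<a}\big(w(t)-w(t')\big)^2\dm t\dm t' .
\]
With $w_*=(4p-a)/8$, the first integrand equals $4w_*^2-4(w-w_*)^2$. The second line of \eqref{eq:Phi} is treated in the same way, with $v_*=(4q-b)/8$.

Define a function $\varphi$ on $(-b,a)$ by $\varphi(t)=w(t)-w_*$ and $\varphi(-t)=v_*-v(t)$ for $t>0$. For the third line of \eqref{eq:Phi}, put $s=w(t)+v(t')$ and $z=s-1/2$. Since $w_*+v_*=1/2-m/8$, we have $\varphi(t)-\varphi(-t')=z+m/8$. If $z\ge0$, then $m\le2$ gives
\[
\chi(s)=2z^2+z\le\frac4mz^2+z+\frac m{16}=\frac4m\big(\varphi(t)-\varphi(-t')\big)^2 .
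\]
If $z<0$, then $\chi(s)=0$ and the last expression is again an upper bound.

Using $2\le4/m$ for the pairs on the same side, we can combine all three double integrals:
\[
\Phi(a,b)\le4aw_*^2+4bv_*^2-4\int_{-b}^a\varphi^2\dm t+\frac4m\iint_{-b<t<t'<a}\big(\varphi(t)-\varphi(t')\big)^2\dm t\dm t' .
\]
The last double integral equals $m\int\varphi^2-(\int\varphi)^2$. Hence
\[
\Phi(a,b)\le4aw_*^2+4bv_*^2=\frac{a(4p-a)^2+b(4q-b)^2}{16}.
\]
Finally, $p\ge1/4$ implies $a\le1\le16p/3$, so
\[
\frac{256}{27}p^3-a(4p-a)^2=\Big(a-\frac{4p}3\Big)^2\Big(\frac{16p}3-a\Big)\ge0 .
\]
The same inequality holds for $b$ and $q$, which proves \eqref{eq:profile}.
\end{proof}

\end{document}
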